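# Exact SNIG Thresholds for Matrix Factorization with Few Row Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract** A factorization model has the SNIG property if all its second-order stationary points are global minimizers. We consider weighted least squares fitting of a matrix of rank $r$ by factors with $k\ge r$ columns, when the weight matrix has at most $L$ distinct rows. For positive weights, we prove that SNIG holds for all such instances if and only if $k\ge L(r+1)/2$. For matrix completion with at most $L$ row patterns, where $r\ge3$ and the rows sharing each pattern have rank $r$, it holds for all instances if and only if $k\ge (r-1)L+1$. Thus, for large $r$, zero weights nearly double the required rank. Neither threshold depends on the size of the matrix or the magnitude of the weights. At every $k\ge r$ below the thresholds we construct a non-global local minimizer.

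**Keywords** weighted low-rank factorization, matrix completion, second-order stationary point, overparameterization

**Mathematics Subject Classification** 15A83, 65K05, 90C26

## 1 Introduction

### 1.1 Problem description

Let the rows of $M\in\mathbb R^{n\times m}$ be divided into $L$ groups. For any matrix $X$ with $n$ rows, write $X_c$ for the rows in group $c$. Given matrices $D_1,\dots,D_L$, each with $m$ rows, we study

$$\underset{Y\in\mathbb R^{n\times k},\,Z\in\mathbb R^{m\times k}}{\text{minimize}}\quad f(Y,Z):=\frac12\sum_{c=1}^L\|(Y_cZ^\top-M_c)D_c\|_F^2. \tag{1}$$

**Assumption 1** The rank $r$ of $M$ satisfies $1\le r\le k$.

This assumption is in force throughout, so the optimal value is zero. When the $D_c$ are diagonal, the objective takes the form

$$f(Y,Z)=\frac12\sum_{i,j}W_{ij}\,(YZ^\top-M)_{ij}^2, \tag{2}$$

where $W\ge0$ has at most $L$ distinct rows. A 0–1 matrix $W$ gives matrix completion with at most $L$ row patterns, as arises when $L$ data sources record different sets of variables. A nonsingular factor on the left of each term of (1) can be absorbed into $Y_c$ and $M_c$. In particular, rows of $W$ that are positive multiples of each other may be placed in one group.

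We use the terminology of Wang, Liu, Chen and Yuan [1].

**Definition 1** An instance of (1) satisfies the *SNIG condition* if every point with zero gradient and positive semidefinite Hessian is a global minimizer.

It is shown in [1] that SNIG holds for one group with a nonsingular $D_1$. It also holds for the two-group pattern with one missing block, provided that the observed blocks have rank $r$. On the other hand, it fails for a $6\times6$ pattern with $k=1$. This suggests the question answered here: *with $L$ groups, which values of $k$ guarantee SNIG?*

### 1.2 Existing works

Weighted low-rank approximation can have non-global local minimizers [2] and is NP-hard for general data [3]. Razenshteyn, Song and Woodruff [4] used the number of distinct rows or columns of $W$ as a complexity parameter. Their approximation algorithms are exponential in this parameter, and they do not study stationary points.

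For general measurements, the sharp landscape guarantee is due to Zhang [5] in the symmetric case and to McRae and Zhang [6] in a form that covers (1). It gives SNIG when the condition number $\kappa$ of the quadratic loss on matrices of rank at most $k+r$ satisfies $\kappa<1+2\sqrt{k/r}$. McRae [7] gives a variant with a weaker upper isometry assumption. For (2) one has $\kappa=\max W_{ij}/\min W_{ij}$, which is unbounded already for $L=2$ and is infinite if an entry is missing. For matrix completion, the guarantee in [8] uses random sampling and a regularizer, while deterministic patterns can produce exponentially many spurious solutions [9].

Two ingredients of our proofs have clear precedents. The optimality of rank-deficient second-order stationary points is Theorem 2 of [1], and is standard for Burer–Monteiro factorizations. Finding negative curvature by a dimension count is in the spirit of Boumal, Voroninski and Bandeira [10]. Their bound for the Max-Cut relaxation, valid for every cost matrix, was shown to be tight in [11]. To our knowledge, the exact dependence on $L$ and $r$ in (1) has not been determined before.

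### 1.3 Our contributions

We consider two alternative conditions:

- **(P)** Every $D_c$ has rank $m$. For (2), this means that all weights are positive.
- **(R)** Every $M_c$ has rank $r$.

Condition (R) is a one-sided version of the rank hypothesis in Theorem 4 of [1]. For each class below, we prove that SNIG holds for all instances with at most $L$ groups if and only if $k$ satisfies the stated inequality.

| Class of instances | Condition on $k$ |
|---|---|
| (1) under (P), or (2) with positive weights | $k\ge L(r+1)/2$ |
| (1) or (2) under (R), with $r\le2$ | $k\ge L(r+1)/2$ |
| (1), (2) or matrix completion under (R), with $r\ge3$ | $k\ge(r-1)L+1$ |

All our counterexamples are local minimizers, so the same thresholds govern the absence of non-global local minimizers. If neither condition is imposed, no value of $k$ suffices, even for $L=2$ and $r=1$.

The first line with $L=1$ recovers Theorem 3 of [1]. Theorem 4 of [1] concerns one particular pattern at every $k\ge r$ and is not subsumed by our worst-case thresholds.

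### 1.4 Organization

Section 2 gives the optimality conditions and a family of test directions. Section 3 treats condition (P). Section 4 treats condition (R) and matrix completion. Section 5 concludes.

## 2 Preliminaries and a family of test directions

### 2.1 Optimality conditions

Put $B_c=D_cD_c^\top$ and $E=YZ^\top-M$, and define $R\in\mathbb R^{n\times m}$ by $R_c=E_cB_c$. Since $\langle R_c,E_c\rangle=\|E_cD_c\|_F^2$, we have $R_c=0$ if and only if $E_cD_c=0$. In particular, $(Y,Z)$ is a global minimizer if and only if $R=0$.

For a direction $S=(S_Y,S_Z)$, write

$$\Delta_c(S)=\big((S_Y)_cZ^\top+Y_cS_Z^\top\big)D_c .$$

The point $(Y,Z)$ is second-order stationary if and only if

$$RZ=0,\qquad Y^\top R=0, \tag{3}$$

and, for all $S$,

$$h(S):=\sum_c\|\Delta_c(S)\|_F^2+2\langle R,S_YS_Z^\top\rangle\ge0. \tag{4}$$

**Lemma 1** *Let $(Y,Z)$ be a second-order stationary point.*

*(a) If $h(S)=0$ and $\Delta_c(S)=0$ for all $c$, then $RS_Z=0$ and $R^\top S_Y=0$.*

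*(b) If $\operatorname{rank}Y<k$, then $R=0$.*

*(c) If $Z^\top B_cZ$ is singular, then $R_c=0$.*

*Proof* A zero of a positive semidefinite quadratic form lies in the kernel of its bilinear form. In (a), this gives $\langle R,S_YS_Z'^\top+S_Y'S_Z^\top\rangle=0$ for every direction $S'$, which is the assertion.

For (b), take $a\ne0$ with $Ya=0$, and apply (a) to $S=(0,xa^\top)$ with arbitrary $x$. For (c), take $a\ne0$ with $D_c^\top Za=0$. Apply (a) to the direction whose only nonzero block is $(S_Y)_c=xa^\top$. ∎

### 2.2 Moving $Z$ towards the row space of $M$

In the rest of this section, assume that (P) or (R) holds and that $(Y,Z)$ is a second-order stationary point with $R\ne0$. By Lemma 1(c), $Z$ has rank $k$.

Let $r-s$ be the dimension of $\operatorname{range}(M^\top)\cap\operatorname{range}(Z)$. Choose $A\in\mathbb R^{k\times(r-s)}$ so that the columns of $ZA$ form a basis of this intersection. Choose $V\in\mathbb R^{m\times s}$ so that the columns of $[ZA,\ V]$ form a basis of $\operatorname{range}(M^\top)$. Then

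$$M=U^0A^\top Z^\top+UV^\top$$

for some $U^0$ and $U$, and $[Z,\ V]$ has full column rank. We have $s\ge1$, since otherwise $RZ=0$ would give $\langle R,E\rangle=0$. Under (R), every $U_c$ has rank $s$.

For each $c$, let $T_c\in\mathbb R^{k\times s}$ solve the normal equations $Z^\top B_cZT_c=Z^\top B_cV$, which are always consistent. Set

$$V_c=V-ZT_c,\qquad G_c=V_c^\top B_cV_c,\qquad P_c=U_c^\top U_c .$$

Thus $Z^\top B_cV_c=0$. Define

$$\mathcal H=\{H\in\mathbb R^{k\times s}: A^\top H=0\}.$$

With each $H\in\mathcal H$ we associate the matrices $\Phi_c=T_c^\top H\in\mathbb R^{s\times s}$ and the direction $S(H)$ given by

$$S_Z=VH^\top,\qquad (S_Y)_c=-Y_cHT_c^\top. \tag{5}$$

**Lemma 2** *We have $R_cV=-U_cG_c$ for all $c$, and not all $G_c$ vanish. If (P) holds or $G_c\ne0$, then*

$$Y_c=U_c^0A^\top+U_cT_c^\top. \tag{6}$$

*Moreover, for $H\in\mathcal H$ and $S=S(H)$,*

$$\Delta_c(S)=U_c\Phi_cV_c^\top D_c, \tag{7}$$

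$$h(S)=\sum_c\Big(\operatorname{tr}(G_c\Phi_c^\top P_c\Phi_c)+2\operatorname{tr}(G_cP_c\Phi_c^2)\Big), \tag{8}$$

$$\sum_c\langle G_c,P_c\Phi_c\rangle=0. \tag{9}$$

*Proof* Let $\Theta_c=Y_c-U^0_cA^\top-U_cT_c^\top$, so that $E_c=\Theta_cZ^\top-U_cV_c^\top$. The equation $R_cZ=0$ gives $\Theta_cZ^\top B_cZ=0$, and hence $\Theta_cZ^\top D_c=0$. Therefore

$$E_cD_c=-U_cV_c^\top D_c,\qquad R_c=-U_cV_c^\top B_c,\qquad R_cV=-U_cG_c.$$

Since $G_c=0$ is equivalent to $V_c^\top D_c=0$, and $R\neq0$, not all $G_c$ vanish.

If $Z^\top B_cZ$ is nonsingular, then $\Theta_c=0$, which is (6). Under (P) this is the case for every $c$. If $Z^\top B_cZ$ is singular, then (R) holds and $E_cD_c=0$ by Lemma 1(c). As $U_c$ has full column rank, it follows that $G_c=0$. This proves the assertion about (6).

Substituting (5) gives

$$\Delta_c(S)=Y_cHV_c^\top D_c,\qquad \langle R_c,(S_Y)_cS_Z^\top\rangle=\langle U_cG_c,Y_cH\Phi_c\rangle .$$

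Also, $Y^\top RV=0$ gives $\sum_c\langle U_cG_c,Y_cH\rangle=0$. In these three expressions, every term with $G_c=0$ vanishes. In the other terms, $Y_cH=U_c\Phi_c$ by (6). This proves (7)–(9). ∎

### 2.3 A dimension count

The next lemma is the source of the threshold $L(r+1)/2$.

**Lemma 3** *If $k\ge L(r+1)/2$, there is a nonzero $H\in\mathcal H$ such that, for every $c$,*

$$U_c\Phi_cV_c^\top D_c=0\qquad\text{and}\qquad U_cG_cH^\top=0.$$

*Proof* First observe that $k-r+s\ge L(s+1)/2$. For $L\ge2$ this follows from $r-s\le L(r-s)/2$. For $L=1$ it follows from $k\ge r$ and $s\ge1$. Hence

$$\dim\mathcal H=(k-r+s)s\ge Ls(s+1)/2.$$

Consider the linear map

$$H\mapsto\big(P_c\Phi_c+\Phi_c^\top P_c\big)_{c=1}^L$$

from $\mathcal H$ to the space of $L$-tuples of symmetric $s\times s$ matrices. By (9), its range is orthogonal to the nonzero tuple $(G_c)$. Its rank is therefore less than $Ls(s+1)/2$, so its kernel contains some $H\ne0$.

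For this $H$ we have $P_c\Phi_c^2=-\Phi_c^\top P_c\Phi_c$. Equations (7) and (8) then give

$$h(S(H))=-\sum_c\|\Delta_c(S(H))\|_F^2 .$$

By (4), both sides vanish, which is the first assertion. Lemma 1(a) now gives $RVH^\top=0$, which is the second. ∎

## 3 The scenario when the weights are positive

### 3.1 Main result and proof outline

**Theorem 1** *Let $L\ge1$ and $1\le r\le k$.*

*(a) If $k\ge L(r+1)/2$, every instance of (1) satisfying (P) satisfies the SNIG condition.*

*(b) If $k<L(r+1)/2$, there is an instance of (2) with positive weights and at most $L$ groups that satisfies (R) and has a non-global local minimizer.*

Part (a) follows quickly from Lemma 3. For part (b) we take $m=k+r$ and proceed in two steps:

i) We build a rigid arrangement of $L$ ordered bases of $\mathbb R^r$ that uses $k+r$ vectors in total.

ii) We eliminate $Y$ and choose weights for which this rigidity makes the reduced Hessian positive definite.

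### 3.2 Rigid arrangements of bases

Let $p_1,\dots,p_m\in\mathbb R^r$, with repetitions allowed. Let $J_1,\dots,J_L$ be ordered $r$-tuples of indices that together cover $\{1,\dots,m\}$, and suppose that each $(p_j)_{j\in J_c}$ is a basis. The initial segments of this basis span a flag

$$0=\mathcal F_{c,0}\subset\mathcal F_{c,1}\subset\dots\subset\mathcal F_{c,r}=\mathbb R^r.$$

**Definition 2** The arrangement is *rigid* if the only matrices $\Psi_1,\dots,\Psi_L\in\mathbb R^{r\times r}$ satisfying the following conditions are zero:

$$\Psi_c\mathcal F_{c,i}\subseteq\mathcal F_{c,i-1}\quad\text{for all } c \text{ and } 1\le i\le r, \tag{10a}$$

$$\Psi_cp_j=\Psi_dp_j\quad\text{for all } c,d \text{ and } j\in J_c\cap J_d, \tag{10b}$$

$$\Psi_1+\dots+\Psi_L=0. \tag{10c}$$

**Lemma 4** *If $L\ge2$ and $(L-1)(r+1)/2\le k<L(r+1)/2$, there is a rigid arrangement with $m=k+r$.*

*Proof* **Sharing a subspace.** Given two complete flags and a subspace $\mathcal Q$ of dimension $q$, we can choose ordered bases for the flags that share $q$ vectors spanning $\mathcal Q$. Indeed, the flags induce two complete flags on $\mathcal Q$. By the Bruhat decomposition, some basis of $\mathcal Q$ is adapted to both of them, in suitable orders. Its vectors enter each original flag at distinct levels, so it extends to an adapted basis of each.

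For $0\le q\le r-1$, let $\mathcal Q_q$ be the column space of an $r\times q$ Vandermonde matrix with distinct nodes. It has the following property:

$(*)$ A row vector that annihilates $\mathcal Q_q$ and has at most $q$ nonzero entries is zero.

Pair the groups as $(1,2),(3,4),\dots$, leaving group $L$ unpaired if $L$ is odd. Let the first pair share $\mathcal Q_q$, and let every other pair share $\mathcal Q_{r-1}$. No other indices are shared. The total number of indices is

$$m=rL-q-(r-1)(\lfloor L/2\rfloor-1).$$

To obtain $m=k+r$, take

$$q=\begin{cases}L(r+1)/2-1-k,& L\text{ even},\\ (L-1)(r+1)/2+r-1-k,& L\text{ odd}.\end{cases}$$

The assumption on $k$ gives $0\le q\le r-1$. If $L$ is odd, it also gives $q\ge\lfloor(r-1)/2\rfloor$.

It remains to choose the flags. Give each pair $(c,c+1)$ other than the first the standard coordinate flag and its reverse. By (10a), $\Psi_c$ is strictly upper triangular and $\Psi_{c+1}$ is strictly lower triangular. Their difference has at most $r-1$ nonzero entries in each row, and it annihilates $\mathcal Q_{r-1}$ by (10b). By $(*)$ the difference is zero, so both matrices vanish.

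If $L$ is even, give the first pair the same two flags. Then (10c) reduces to $\Psi_1+\Psi_2=0$, and these two matrices vanish as well.

If $L$ is odd, rename the three remaining groups $1,2,3$. The remaining equations are

$$\Psi_1+\Psi_2+\Psi_3=0,\qquad(\Psi_1-\Psi_2)\mathcal Q_q=0. \tag{11}$$

Index coordinates and positions by $0,\dots,r-1$. A permutation $\pi$ defines the coordinate flag in which $e_i$ has position $\pi(i)$. For this flag, (10a) allows the entry $(l,i)$ to be nonzero only if $\pi(l)<\pi(i)$. Call such an entry *admissible* for $\pi$. Row $l$ has $r-1-\pi(l)$ admissible entries.

**The case $r=2t+1$.** Use the coordinate flags of the permutations

$$(\pi_1(i),\pi_2(i),\pi_3(i))=\begin{cases}(i,\ i+t,\ 2t-2i),& i\le t,\\ (i,\ i-t-1,\ 4t+1-2i),& i>t.\end{cases}$$

The three positions always sum to $3t$. Hence no coordinate precedes another in all three orders, and every off-diagonal entry is admissible once or twice. Each row has $3t$ admissible entries counted with multiplicity, among $2t$ off-diagonal places. So exactly $t$ of its entries are admissible twice.

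An entry admissible only once vanishes by (11). Each row of $\Psi_1-\Psi_2$ therefore has at most $t\le q$ nonzero entries, and $(*)$ gives $\Psi_1=\Psi_2=-\Psi_3/2$. No entry is admissible three times, so all three matrices vanish.

**The case $r=2t$.** For $0\le i<t$, put

$$(\pi_1,\pi_2,\pi_3)(i)=(i,\ i+t,\ 2t-2-2i),$$

$$(\pi_1,\pi_2,\pi_3)(i+t)=(i+t,\ i,\ 2t-1-2i).$$

The position sums are $3t-2$ and $3t-1$, so again every off-diagonal entry is admissible once or twice. The number of entries admissible twice is $t$ in each row $l<t$, and $t-1$ in the other rows. For $l<t$, one of these entries is $(l,l+t)$, which is admissible for $\pi_1$ and $\pi_3$.

Give groups 1 and 2 the coordinate flags of $\pi_1$ and $\pi_2$. For group 3 use the order $\pi_3$, but replace $e_l$ by $e_l+e_{l+t}$ for every $l<t$. Coordinates $l$ and $l+t$ are consecutive in this order. Condition (10a) therefore makes $\Psi_3$ block triangular, with diagonal blocks

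$$\gamma_l\begin{bmatrix}-1&1\\-1&1\end{bmatrix}$$

on the coordinates $(l,l+t)$. Its nonzero entries outside these blocks are admissible for $\pi_3$.

Since $\Psi_1$ and $\Psi_2$ have zero diagonal, (11) forces every $\gamma_l=0$. Thus $\Psi_3$ is supported on entries admissible for $\pi_3$, and its entries $(l,l+t)$ vanish. In every row, at most $t-1\le q$ entries can now be nonzero in two of the matrices. The argument of the preceding case completes the proof. ∎

### 3.3 From a rigid arrangement to a local minimizer

**Lemma 5** *A rigid arrangement of $L$ bases with $m=k+r$ yields an instance of (2) with $n=rL$, positive weights and $L$ groups that satisfies (R) and has a non-global local minimizer.*

*Proof* For $N\in\mathbb R^{m\times r}$, let $N[J_c]$ denote its rows indexed by $J_c$, in that order. Let $\bar N$ have rows $p_j^\top$, and put $Q_c=\bar N[J_c]$. Define $V\in\mathbb R^{m\times r}$ by the linear identity

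$$V^\top N=\frac1L\sum_cQ_c^{-1}N[J_c]\qquad\text{for all }N.$$

Then $\bar N$ belongs to the affine space $\mathcal N=\{N:V^\top N=I_r\}$. For $\theta>1$, set

$$\Lambda=\operatorname{Diag}(\theta^{-1},\dots,\theta^{-r}),\qquad U_c=\Lambda Q_c,\qquad M=UV^\top .$$

Both $M$ and every $M_c$ have rank $r$.

Let $K_c$ be the $m\times m$ diagonal matrix with entry $\theta^{-2i}$ at the $i$-th index of $J_c$ and zeros elsewhere. For $\varepsilon>0$, we use the positive diagonal weights $B_c=(K_c+\varepsilon I)^{-1}$.

**Eliminating $Y$.** Suppose that $[Z,\ V]$ is nonsingular. There is a unique $N=N(Z)\in\mathcal N$ with $Z^\top N=0$, and it depends continuously on $Z$. Every element of $\mathcal N$ arises in this way. As $Y_c$ varies, $E_c$ ranges over all solutions of $E_cN=-U_c$. Minimizing $\operatorname{tr}(E_cB_cE_c^\top)$ under this constraint gives

$$\min_Y2f(Y,Z)=F_\varepsilon(N):=\sum_c\operatorname{tr}\Big(U_c\big(N^\top(K_c+\varepsilon I)N\big)^{-1}U_c^\top\Big)>0 .$$

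Consequently, any local minimizer of $F_\varepsilon$ on $\mathcal N$, together with a corresponding $Z$ and the optimal $Y$, gives a non-global local minimizer of $f$.

**The limit $\varepsilon=0$.** The same formula defines a smooth function $F_0$ near $\bar N$. Write $N=\bar N+\Xi$ with $V^\top\Xi=0$, and put $\Gamma_c=\Xi[J_c]Q_c^{-1}$. Then

$$F_0(N)=\sum_c\|\Lambda(I+\Gamma_c)^{-1}\Lambda^{-1}\|_F^2=rL-2\sum_c\operatorname{tr}\Gamma_c+\varphi(\Xi)+O(\|\Xi\|_F^3),$$

where

$$\varphi(\Xi)=\sum_c\Big(\|\Lambda\Gamma_c\Lambda^{-1}\|_F^2+2\operatorname{tr}(\Gamma_c^2)\Big).$$

The linear term vanishes because $\sum_c\operatorname{tr}\Gamma_c=L\operatorname{tr}(V^\top\Xi)=0$. Conjugation by $\Lambda$ multiplies the entry $(i,j)$ by $\theta^{j-i}$. Using $\theta^2a^2+4ab\ge a^2-4b^2/(\theta^2-1)$, we obtain

$$\varphi(\Xi)\ge\sum_c\sum_{i\le j}(\Gamma_c)_{ij}^2-\frac4{\theta^2-1}\sum_c\sum_{i>j}(\Gamma_c)_{ij}^2. \tag{12}$$

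We claim that the first sum is positive definite on $\{V^\top\Xi=0\}$. Suppose it vanishes, and put $\Psi_c=(Q_c^{-1}\Xi[J_c])^\top$.

- For $j\in J_c$, the $j$-th row of $\Xi$ is $(\Psi_cp_j)^\top$. This gives (10b).
- Each $\Gamma_c$ is strictly lower triangular, so $\Psi_cp_j$ lies in the span of the vectors preceding $p_j$ in $J_c$. This gives (10a).
- The equation $V^\top\Xi=0$ gives (10c).

Rigidity implies that all $\Psi_c$ vanish. Since the $J_c$ cover all indices, $\Xi=0$, and the claim follows.

Neither $V$ nor the maps $\Xi\mapsto\Gamma_c$ depend on $\theta$. By (12), we can therefore fix $\theta$ so large that $\varphi$ is positive definite on $\{V^\top\Xi=0\}$. Then $\bar N$ is a strict local minimizer of $F_0$ on $\mathcal N$.

**Returning to $\varepsilon>0$.** Choose a small closed ball in $\mathcal N$ about $\bar N$ on which $F_0$ is defined and on whose boundary $F_0>F_0(\bar N)$. On this ball, $F_\varepsilon\to F_0$ uniformly. For small $\varepsilon>0$, the minimum of $F_\varepsilon$ over the ball is attained in its interior, and is the required local minimizer. ∎

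### 3.4 Proof of Theorem 1

*Proof* (a) Suppose that $(Y,Z)$ is a second-order stationary point with $R\ne0$, and take $H\ne0$ from Lemma 3. Since $[Z,\ V]$ has full column rank, $V_c$ has rank $s$. By (P), $V_c^\top D_c$ has full row rank. Hence $U_c\Phi_c=0$, and (6) gives $Y_cH=0$ for all $c$. Thus $Y$ is rank deficient, and Lemma 1(b) gives $R=0$, a contradiction.

(b) Let $L'\le L$ be the smallest integer with $k<L'(r+1)/2$. Since $k\ge r$, we have $L'\ge2$. Apply Lemmas 4 and 5 with $L'$ groups. ∎

## 4 The scenario when entries are missing

### 4.1 Main result and proof of sufficiency

**Theorem 2** *Let $L\ge1$ and $1\le r\le k$.*

*(a) If $k\ge L(r+1)/2$ and $k>(r-1)L$, every instance of (1) satisfying (R) satisfies the SNIG condition.*

*(b) If $k\le(r-1)L$, there is a matrix completion instance with at most $L$ row patterns that satisfies (R) and has a non-global local minimizer.*

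For $r\le2$ the first inequality in (a) implies the second, and for $r\ge3$ the second implies the first. Theorems 1 and 2 therefore give the whole table in Section 1.3.

*Proof of (a)* Suppose that $(Y,Z)$ is a second-order stationary point with $R\ne0$, and use the notation of Section 2. Under (R), each $U_c$ has full column rank. The matrix $H$ of Lemma 3 thus satisfies $G_cH^\top=0$ for all $c$. A nonzero row of $H$ supplies a vector $x\in\mathbb R^s$ with

$$x\ne0,\qquad G_cx=0\quad\text{for all }c.$$

Let $\mathcal I=\{c:G_c\ne0\}$, which is nonempty. Choose $g\in\mathbb R^s$ with $G_cg\ne0$ for every $c\in\mathcal I$, and put $b_c=P_cG_cg$. For $c\in\mathcal I$, the vectors $x$ and $b_c$ are linearly independent, because

$$(G_cg)^\top x=0,\qquad (G_cg)^\top b_c>0.$$

In particular, $s\ge2$.

Take any $a\in\ker A^\top$ and consider $S=S(ax^\top)$. We have $x^\top G_c=0$, and hence $x^\top V_c^\top D_c=0$. Equations (7) and (8) show that $h(S)$ and all $\Delta_c(S)$ vanish. Lemma 1(a), together with (5) and (6), gives

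$$0=g^\top V^\top R^\top S_Y=\sum_{c\in\mathcal I}(a^\top T_cb_c)\,(T_cx)^\top. \tag{13}$$

Let $\Pi$ be the orthogonal projector onto $\ker A^\top$. Let $F_1$ and $F_2$ be the matrices with columns $\Pi T_cb_c$ and $\Pi T_cx$, respectively, for $c\in\mathcal I$. Equation (13) implies $F_1F_2^\top=0$, and therefore

$$\operatorname{rank}F_1+\operatorname{rank}F_2\le|\mathcal I|.$$

Each pair $x,b_c$ extends to a basis of $\mathbb R^s$ by $s-2$ further vectors. Consequently

$$\dim\sum_{c\in\mathcal I}\operatorname{range}(\Pi T_c)\le|\mathcal I|+(s-2)|\mathcal I|\le(s-1)L<k-r+s,$$

where the last inequality follows from $k>(r-1)L$.

Since $\dim\ker A^\top=k-r+s$, there is a nonzero $a\in\ker A^\top$ with $T_c^\top a=0$ for every $c\in\mathcal I$. For the direction $S(ag^\top)$, each group has either $\Phi_c=0$ or $G_c=0$. Thus $h$ and all $\Delta_c$ vanish in this direction. Lemma 1(a) gives $RVga^\top=0$, that is, $U_cG_cg=0$ for all $c$. This contradicts the choice of $g$. ∎

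### 4.2 Completion instances violating the SNIG condition

Let $\Omega$ be the set of observed entries, and let $y_i^\top$ and $z_j^\top$ be the rows of $Y$ and $Z$. In the following instances, all $k$ dimensions are spent on fitting one part of $M$, and a small remaining part cannot be fitted by any nearby point.

**Lemma 6** *Fix $\Omega$, a point $(Y,Z)$, a set of rows $I_0$ and a set of columns $J_0$, with $\Omega\cap(I_0\times J_0)\ne\emptyset$. Suppose that*

- *for each $i\in I_0$, we have $y_i=0$ and $\{z_j:j\notin J_0,\ (i,j)\in\Omega\}$ spans $\mathbb R^k$;*
- *for each $j\in J_0$, we have $z_j=0$ and $\{y_i:i\notin I_0,\ (i,j)\in\Omega\}$ spans $\mathbb R^k$.*

*Let $M$ equal $\varepsilon$ on $I_0\times J_0$ and agree with $YZ^\top$ on all other observed entries. For sufficiently small $\varepsilon>0$, the point $(Y,Z)$ is a local minimizer with $f(Y,Z)>0$.*

*Proof* Put $\Omega_0=\Omega\cap(I_0\times J_0)$. For a point $(Y',Z')$, let

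$$\rho=\sum_{i\in I_0}\|y_i'\|^2+\sum_{j\in J_0}\|z_j'\|^2.$$

Consider the observed entries $(i,j)$ for which exactly one of $i\in I_0$ and $j\in J_0$ holds. Their target value is zero. By the spanning assumptions, they contribute at least $\mu\rho$ to $2f$ throughout a neighborhood of $(Y,Z)$, where $\mu>0$ and the neighborhood do not depend on $\varepsilon$. In that neighborhood,

$$2f(Y',Z')\ge\sum_{(i,j)\in\Omega_0}(y_i'^\top z_j'-\varepsilon)^2+\mu\rho\ge|\Omega_0|\varepsilon^2+\big(\mu-(n+m)\varepsilon\big)\rho.$$

Since $2f(Y,Z)=|\Omega_0|\varepsilon^2$, it suffices to take $\varepsilon\le\mu/(n+m)$. ∎

*Proof of Theorem 2(b)* The inequalities $r\le k\le(r-1)L$ imply $r\ge2$. They also allow us to write $k=k_1+\dots+k_{r-1}$ with $1\le k_i\le L$. For each $i$, choose a surjection $\sigma_i:\{1,\dots,L\}\to\{1,\dots,k_i\}$.

Group $c$ consists of the rows $(c,0),\dots,(c,r-1)$. There is one column labeled $0$, and there are columns $(i,j)$ for $1\le i\le r-1$ and $0\le j\le k_i$. Group $c$ observes every column except the $r-1$ columns $(i,\sigma_i(c))$. The nonzero entries of $M$ are

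$$M_{(c,0),\,0}=\varepsilon,\qquad M_{(c,i),\,(i,j)}=1\quad(i\ge1).$$

The matrix $M$, each $M_c$, and even the observed part of each $M_c$ have rank $r$.

Label the standard basis of $\mathbb R^k$ by $e_{ij}$, with $1\le i\le r-1$ and $1\le j\le k_i$. Set $y_{(c,0)}=0$ and $z_0=0$. For $i,j\ge1$, set

$$y_{(c,i)}=e_{i,\sigma_i(c)},\qquad z_{(i,0)}=\sum_{l=1}^{k_i}e_{il},\qquad z_{(i,j)}=z_{(i,0)}-e_{ij}.$$

This point fits every observed entry other than the entries $M_{(c,0),0}$.

The vectors $y_{(c,i)}$ span $\mathbb R^k$ because each $\sigma_i$ is onto. For each $i$, group $c$ observes the columns with vectors $z_{(i,0)}$ and $z_{(i,j)}$, $j\ne\sigma_i(c)$. These span the same space as $e_{i1},\dots,e_{ik_i}$. Lemma 6 therefore applies with $I_0=\{(c,0):1\le c\le L\}$ and $J_0=\{0\}$. ∎

**Remark 1** Condition (R) cannot be omitted from Theorem 2(a). Take $n=m=k+1$, observe only the first row and the first column, and let $M=\varepsilon e_1e_1^\top$. Let $Y=Z$ consist of a zero row followed by $I_k$. Lemma 6 gives a non-global local minimizer with $L=2$ and $r=1$, for every $k$. This is the pattern with one missing block, so the rank hypothesis in Theorem 4 of [1] cannot be dropped at any $k$ either.

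**Remark 2** Requiring every block of $M$ to have rank $r$, in the manner of [1], lowers the threshold for $r,L\ge3$ by at most $r-1$. To see this, take $L\times L$ blocks, each equal to $\operatorname{Diag}(\varepsilon,1,\dots,1)\in\mathbb R^{r\times r}$, and observe the off-diagonal blocks. Factor

$$\mathbf 1\mathbf 1^\top-LI_L=\hat Y\hat Z^\top,\qquad \hat Y,\hat Z\in\mathbb R^{L\times(L-1)}.$$

The kernel of this symmetric matrix is spanned by the all-ones vector $\mathbf 1$, so any $L-1$ rows of either factor are independent. Put $y_{(c,0)}=z_{(c,0)}=0$. For $1\le i\le r-1$, put $y_{(c,i)}=e_i\otimes\hat y_c$ and $z_{(c,i)}=e_i\otimes\hat z_c$, where $e_i\in\mathbb R^{r-1}$. Lemma 6 gives a non-global local minimizer at $k=(r-1)(L-1)$.

## 5 Conclusion

We have determined how large $k$ must be to guarantee SNIG for exact data of rank $r$ when the rows fall into $L$ weight groups. For positive weights, the threshold is $\lceil L(r+1)/2\rceil$. If zero weights are allowed and every group has rank $r$, the threshold is unchanged for $r\le2$ and becomes $(r-1)L+1$ for $r\ge3$. The latter value is attained by ordinary matrix completion. For $r\le2$, our bound also applies to matrix completion, but the matching examples use general positive weights. The exact threshold for 0–1 weights in these two ranks is left open.

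## References

1. Wang H., Liu X., Chen X., Yuan Y.: SNIG property of matrix low-rank factorization model. J. Comput. Math., **36**, 374–390 (2018). Theorem numbers refer to the preprint version.
2. Srebro N., Jaakkola T.: Weighted low-rank approximations. Proc. ICML (2003).
3. Gillis N., Glineur F.: Low-rank matrix approximation with weights or missing data is NP-hard. SIAM J. Matrix Anal. Appl., **32**, 1149–1165 (2011).
4. Razenshteyn I., Song Z., Woodruff D.P.: Weighted low rank approximations with provable guarantees. Proc. STOC (2016).
5. Zhang R.Y.: Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789.
6. McRae A.D., Zhang R.Y.: Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.
7. McRae A.D.: Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146.
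8. Ge R., Lee J.D., Ma T.: Matrix completion has no spurious local minimum. Proc. NIPS (2016).
9. Yalçın B., Zhang H., Lavaei J., Sojoudi S.: Factorization approach for low-complexity matrix completion problems: exponential number of spurious solutions and failure of gradient methods. Proc. AISTATS (2022).
10. Boumal N., Voroninski V., Bandeira A.S.: Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. Comm. Pure Appl. Math., **73**, 581–608 (2020).
11. O'Carroll L., Srinivas V., Vijayaraghavan A.: The Burer–Monteiro SDP method can fail even above the Barvinok–Pataki bound. arXiv:2211.12389.
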